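\documentclass{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage{hyperref}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\HH{\mathcal H}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\fz}{f_{\mathbf{z},\la}}
\newcommand{\fp}{f_\rho}
\newcommand{\da}{\mathcal{D}(A)}
\newcommand{\sx}{S_\xx}
\newcommand{\tx}{T_\xx}
\newcommand{\ip}{I_\nu}
\newcommand{\tp}{T_\nu}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\GN}{\operatorname{GN}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\brac}[1]{\left\{#1\right\}}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
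\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[The cost of nonlinearity in Hilbert scales]{The worst-case cost of nonlinearity for statistical inverse problems in Hilbert scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear inverse problems with random design in which the Fr\'echet derivative satisfies a two-sided link condition of order $p$ and a Lipschitz condition relative to a Hilbert scale. For every compatible scale, every smoothness $q>0$ and every norm of order $s<q$, we determine up to constants the minimax rate of the worst such operator. It is the rate of the linearized problem plus the effect of a deterministic data error, whose size is the square of the linear rate in the norm of order $-p/2$. Gauss--Newton corrections of a Tikhonov estimator attain this rate. The lower bound holds with Gaussian noise, for one operator and all large sample sizes. If the effective dimension grows at most like $\la^{-b}$, then nonlinearity is free in all these norms, on all such scales, exactly when $q\ge bp$. For the reconstruction norm the threshold is $q\ge bp/(1+b)$. Below it we find the largest possible polynomial loss, which a lacunary scale attains along a subsequence of sample sizes.
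\end{abstract}
\maketitle

\section{Introduction}
Let $A:\da\subset\HH\to\HH'$ be a nonlinear operator between infinite-dimensional real separable Hilbert spaces, where $\HH'$ consists of functions from a Polish space $X$ to a real separable Hilbert space $Y$. We wish to recover $\fp$ from independent observations
\begin{equation}\label{model}
y_i=A(\fp)(x_i)+\varepsilon_i,\qquad 1\le i\le m.
\end{equation}
The inputs follow an unknown distribution $\nu$ and the noise is centered. Smoothness is measured by the norms $\norm{f}_s=\norm{L^sf}_\HH$ of the Hilbert scale $(\HH_s)$ generated by a self-adjoint operator $L\ge I$.

Rastogi \cite{Rastogi20} analyzed the estimator
\begin{equation}\label{tikhonov}
\fz\in\argmin_{f\in\da\cap\mathcal D(L)}\brac{\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm{f}_1^2}.
\end{equation}
His two structural hypotheses are of the type used by Neubauer \cite{Neubauer} for deterministic noise. With $\norm{\cdot}_\nu$ the norm of $\mathscr L^2(X,\nu;Y)$, they read
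\begin{equation}\label{hyp}
\norm{A'(\fp)v}_\nu\asymp\norm{v}_{-p},\qquad
\norm{(A'(f)-A'(\fp))v}_\nu\le\gamma\norm{f-\fp}_0\norm{v}_{-p}.
\end{equation}
If $\fp\in\HH_q$ with $1\le q\le p+2$, and the effective dimension of $\HH'$ satisfies $\cN(\la)\le C\la^{-b}$, he obtains the rate $m^{-q/(2(p+q)+2b(p+1))}$ in $\HH$. We ask how far this can be improved. Since \eqref{hyp} makes the relative linearization error vanish at $\fp$, one might expect the limit to be the minimax rate of the linearized problem. We show that this is false in general, and we find the correct limit.

We first recall the related work. Minimax rates for linear inverse learning were established in \cite{BM}, and in Hilbert scales in \cite{RM}. For nonlinear operators, \cite{RBM} proves matching bounds of linear type under source conditions on the linearized operator. The paper \cite{Rastogi22} replaces \eqref{hyp} by conditional stability and covers oversmoothing. For Lipschitz stability and $1\le q\le p+2$, its Corollary 4.1 gives the same power of $m$ as \cite{Rastogi20}. The survey \cite{AHM} discusses optimality in Hilbert scales by comparison with the linear lower bounds. For the Darcy problem, \cite{NP} exhibits an obstruction to estimating linear functionals at rate $m^{-1/2}$ that comes from the linearization, and \cite{LCH} studies minimax rates and one-step estimators for such functionals. The obstruction found here is of another kind, since all linearizations of our operator are equally well behaved.

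Our lower bound builds on the theory of smooth functionals in Gaussian models \cite{INK,Nemirovski,KZ}. There, hard functionals are assembled from bumps on a large packing, and \cite[Theorem 2.2]{KZ} gives the sharp worst-case rate in the isotropic finite-dimensional model. We combine this idea with the random coding argument for wiretap channels, which goes back to Wyner \cite{Wyner}. The additional difficulties are that \eqref{hyp} mixes two norms, that the spectrum of $L$ is arbitrary, and that one operator with bounded derivative in $\HH'$ has to serve for all norms and sample sizes.

To state the result, let $\cE_s(m)$ be the minimax rate in $\HH_s$ of the linearized problem over the unit ball of $\HH_q$. Let $\omega_s(\tau)$ be the modulus of continuity, which is the best worst-case error in $\HH_s$ for data with deterministic error $\tau$. Section~\ref{sec:notation} gives formulas for both. We assume \eqref{hyp} throughout the ball, on a small enough domain and with $A'$ bounded from $\HH$ to $\HH'$ (Assumption~\ref{ass:A}). Then the minimax rate in $\HH_s$, $s<q$, of the worst operator is
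\begin{equation}\label{main}
\cR_s(m):=\cE_s(m)+\omega_s\big(\gamma\,\cE_{-p/2}(m)^2\big).
\end{equation}
The upper bound holds for Bernstein noise, and the lower bound for scalar Gaussian noise and $\gamma\le1/16$. For $\gamma>0$ and $\cN(\la)\le C\la^{-b}$ with $0<b<1$, we obtain the following consequences.
\begin{itemize}
\item If $q\ge bp$, the second term in \eqref{main} never affects the rate. If $q<bp$, there is an operator for which even the first coefficient of $\fp$ has minimax rate $m^{-(p+2q)/(2(p+q+bp))}$. Each of its linearizations admits the rate $m^{-1/2}$ for this coefficient.
\item In the norm of $\HH$, the second term never affects the rate if $q\ge bp/(1+b)$. For smaller $q$ it can dominate by a power of $m$ along a subsequence, and we compute the largest such power.
\item For $0<q\le p+2$, the best exponent in $\HH$ that holds on all scales is $q/(2(p+q+bp))$. It exceeds the exponent of \cite{Rastogi20,Rastogi22}, and \eqref{tikhonov} attains it with a different $\la$.
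\end{itemize}
The last exponent is the one suggested by the linear theory \cite{RM}. The main contribution is \eqref{main}.

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:analysis} contains the upper bounds, the lower bounds and their consequences, and Section~\ref{sec:discussion} comments on their scope. The auxiliary results are in the Appendix.

\section{Notation and assumptions}\label{sec:notation}

\subsection{The kernel and related operators}
\begin{assumption}\label{ass:K}
$\HH'$ is a reproducing kernel Hilbert space of $Y$-valued functions with a measurable kernel $K$, and $\kappa^2:=\sup_x\operatorname{tr}K(x,x)<\infty$.
\end{assumption}
Let $\ip:\HH'\to\mathscr L^2(X,\nu;Y)$ be the inclusion, which has Hilbert--Schmidt norm at most $\kappa$. Let $\sx h=(h(x_i))_{i\le m}$, where $Y^m$ carries the norm $\norm{\yy}_m^2=\frac1m\sum_i\norm{y_i}_Y^2$. Put $\tp=\ip^*\ip$ and $\tx=\sx^*\sx$.

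\subsection{The true solution, the noise and the operator}
Fix $p,q>0$. After a translation and a rescaling, the initial guess of \cite{Rastogi20} is zero and the source set is
\[
\Omega=\brac{f\in\HH_q:\norm{f}_q\le1}.
\]
\begin{assumption}\label{ass:noise}
The joint law $\rho$ of $(x,y)$ follows \eqref{model} with $\fp\in\Omega$ and $\EE[\varepsilon|x]=0$. Moreover, almost surely,
\[
\EE\big[e^{\norm{\varepsilon}_Y/M}-\norm{\varepsilon}_Y/M-1\,\big|\,x\big]\le\Sigma^2/(2M^2).
\]
\end{assumption}
In particular $\EE[\norm{\varepsilon}_Y^2|x]\le\Sigma^2$. Scalar Gaussian noise satisfies the condition for suitable $M$ and $\Sigma$.

\begin{assumption}\label{ass:A}
\begin{enumerate}[(i)]
\item $\da$ is closed and convex, has diameter at most $d$, and contains $\Omega$ in its interior. The operator $A$ is weakly sequentially closed and Fr\'echet differentiable.
\item $\norm{A'(f)}_{\HH\to\HH'}\le J$ for $f\in\da$.
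\item $\al\norm{v}_{-p}\le\norm{A'(g)v}_\nu\le\beta\norm{v}_{-p}$ for $g\in\Omega$ and $v\in\HH$, where $\al>0$.
\item $\norm{(A'(f)-A'(g))v}_\nu\le\gamma\norm{f-g}_0\norm{v}_{-p}$ for $g\in\Omega$, $f\in\da$ and $v\in\HH$, where $\gamma d\le\al^2/(2\beta)$.
\end{enumerate}
\end{assumption}
This is the uniform version of \cite[Assumption 4]{Rastogi20}. There, (iii) and (iv) are required at $g=\fp$. Here they are required on $\Omega$, because every point of $\Omega$ is a possible true solution. Since $\gamma d\le\al/2$, the mean value inequality applied to $A$ and to $A-A'(\fp)$ gives, for $f,f'\in\da$,
\begin{equation}\label{bilip}
\begin{gathered}
\tfrac\al2\norm{f-f'}_{-p}\le\norm{A(f)-A(f')}_\nu\le2\beta\norm{f-f'}_{-p},\\
\norm{A(f)-A(f')}_{\HH'}\le J\norm{f-f'}_0.
\end{gathered}
\end{equation}

By (ii) and (iii), $L^{-p}$ is a Hilbert--Schmidt operator. Hence $L$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $1\le l_1\le l_2\le\cdots$ and $\sum_jl_j^{-2p}<\infty$. We write $f_j=\inner{f,e_j}$, and $P_t$ for the projection onto $\operatorname{span}\{e_j:l_j\le t\}$. The rank of $P_t$ is denoted by $n(t)$. It satisfies $n(t)\le t^{2p}\sum_jl_j^{-2p}$.

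Constants $c,C>0$ may depend on $L,p,q,s$ and the constants in the assumptions. They never depend on $m$ or $\fp$.

\subsection{Effective dimension}
Let $\cN(\la)=\operatorname{tr}((\tp+\la I)^{-1}\tp)\le\kappa^2/\la$. We speak of \emph{polynomial decay} with exponent $b\in(0,1)$ if $\cN(\la)\le C\la^{-b}$ for all $\la>0$. By (ii), (iii) and the min--max principle, the $j$-th eigenvalue of $\tp$ is at least $(\al/J)^2l_j^{-2p}$. Therefore
\begin{equation}\label{NL}
\cN(\la)\ge c\,\cN_L(\la),\qquad\text{where}\quad\cN_L(\la):=\sum_j\frac1{1+\la l_j^{2p}}.
\end{equation}
As $n(t)\le2\cN_L(t^{-2p})$, polynomial decay implies $n(t)\le Ct^{2bp}$. Conversely, this bound on $n(t)$ gives $l_j^{2p}\ge cj^{1/b}$, and so $\cN_L(\la)\le C\la^{-b}$.

\subsection{The linear rate and the modulus of continuity}
Let $k=k(m)\ge0$ be the largest integer with $\sum_{j\le k}l_j^{2(p+q)}\le m$. Define $a=a(m)\in\Omega$ as follows. Put $a_j=l_j^p/\sqrt m$ for $j\le k$ and $a_j=0$ for $j>k+1$, and choose $a_{k+1}\ge0$ so that $\norm{a}_q=1$. Then $a_j\le l_j^p/\sqrt m$ for all $j$. This is the usual hardest-rectangle construction \cite{DLM}. For $s<q$ and $\tau\ge0$ put
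\[
\cE_s=\cE_s(m):=\norm{a}_s,\qquad\omega_s(\tau):=\max_j\min\brac{\tau l_j^{p+s},\,l_j^{s-q}}.
\]
Splitting the indices according to which entry is smaller shows that
\[
\omega_s(\tau)\le\sup\{\norm{f}_s:f\in\Omega,\ \norm{f}_{-p}\le\tau\}\le\sqrt2\,\omega_s(\tau).
\]
The definition of $a$ gives
\begin{equation}\label{E}
\max\Big\{\frac1m\sum_{j\le k}l_j^{2(p+s)},\ l_{k+1}^{2(s-q)}\Big\}\le\cE_s^2\le\frac1m\sum_{j\le k}l_j^{2(p+s)}+l_{k+1}^{2(s-q)}.
\end{equation}
The function $\omega_s$ is nondecreasing, and $\omega_s(C\tau)\le C\omega_s(\tau)$ for $C\ge1$. Moreover,
\begin{equation}\label{omega}
\omega_s(m^{-1/2})\le\cE_s,\qquad\qquad\omega_s(\tau)\le\tau^{\frac{q-s}{p+q}}\quad\text{if }-p\le s<q.
\end{equation}
The first inequality follows from \eqref{E}. For the second, bound the minimum by a weighted geometric mean. Finally, we put $U:=m^{1/(2(p+q))}$, so that $U^{-p-q}=m^{-1/2}$ and $l_j\le U$ for $j\le k$.

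\section{Convergence analysis}\label{sec:analysis}

\subsection{Upper bounds}
We begin with the Tikhonov estimator, which will be the starting point for the optimal one. The gain over \cite{Rastogi20} comes from evaluating the effective dimension at $\la^{p/(p+1)}$ instead of $\la$. To include $q<1$, we compare with a smooth auxiliary element, as in \cite{HM}.

\begin{theorem}\label{thm:tik}
Let Assumptions \ref{ass:K}--\ref{ass:A} hold and put $\bar q=\min\{q,p+2\}$. Let $t\ge1$ satisfy $t^{2(p+\bar q)}(1+\cN(t^{-2p}))\le c_0m$, and let $\la=t^{-2(p+1)}$. Then there is $C=C(c_0)$ such that for $0<\eta<1$, with probability at least $1-\eta$,
\[
\norm{\fz-\fp}_0\le C\,t^{-\bar q}\log(4/\eta).
\]
The same holds if the functional in \eqref{tikhonov} is minimized over the compact set $P_t\Omega$.
\end{theorem}

\begin{proof}
Put $\mu=t^{-2p}$, $\delta=t^{-p-\bar q}$, $u=\log(4/\eta)$ and $[h]^2=\norm{h}_\nu^2+\mu\norm{h}_{\HH'}^2$. The hypothesis on $t$ gives $\sqrt{\cN(\mu)/m}+1/(m\sqrt\mu)\le C\delta$. By Proposition~\ref{prop:CD}, with probability at least $1-\eta$ we have, for all $h\in\HH'$,
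\begin{equation}\label{conc}
|\inner{\sx h,\varepsilon}_m|\le C\delta u[h],\qquad
\big|\norm{\sx h}_m^2-\norm{h}_\nu^2\big|\le C\delta u[h]\norm{h}_{\HH'}\le Cut^{-\bar q}[h]^2.
\end{equation}
The error never exceeds $d$. We may therefore assume that $ut^{-\bar q}$ is below a small constant.

Let $f_t=P_t\fp$, $v=\fz-f_t$, $h=A(\fz)-A(f_t)$ and $h_0=A(\fp)-A(f_t)$. Put $E^2=\norm{v}_{-p}^2+\la\norm{v}_1^2$. Since $\mu\le l^{-2p}+\la l^2$ for all $l>0$, we have $\mu\norm{v}_0^2\le E^2$. Thus \eqref{bilip} gives $[h]\le CE$ and $[h_0]\le C\delta$. Comparing the functional at $\fz$ and at $f_t\in P_t\Omega$ yields
\[
\norm{\sx h}_m^2+\la\norm{v}_1^2\le2\inner{\sx h,\sx h_0+\varepsilon}_m+2\la\norm{f_t}_{p+2}\norm{v}_{-p}.
\]
By \eqref{conc} and \eqref{bilip}, the left side is at least $cE^2$. Because $\la\norm{f_t}_{p+2}\le\la t^{p+2-\bar q}=\delta$, the right side is at most $C\delta uE$. So $E\le C\delta u$, and $\norm{\fz-\fp}_0\le t^pE+t^{-\bar q}\le Cut^{-\bar q}$.
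\end{proof}

The next bound depends on the spectrum of $L$ instead of the effective dimension. Its proof uses Lemma~\ref{lem:rem}, which shows that the linearization error is at most $\frac\gamma2\norm{f-g}_{-p/2}^2$. This is smaller than the bound $\frac\gamma2\norm{f-g}_0\norm{f-g}_{-p}$ used in \cite{Rastogi20}, and it is the source of the index $-p/2$ in \eqref{main}.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:K}--\ref{ass:A} hold. There is an estimator $\hat f$, built from the data and $A,L,p,q,\gamma$, with the following property. For every $s<q$ and $0<\eta<1$ there are $C$ and $m_0$, independent of $\fp$ and $\nu$, such that
\[
\PP\brac{\norm{\hat f-\fp}_s\le C\,\cR_s(m)}\ge1-\eta\qquad\text{for }m\ge m_0.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: one Gauss--Newton step.} Fix $g\in\Omega$, $\tau\ge m^{-1/2}$ and a subsample $(\xx,\yy)$ of size $n\ge cm$. Let $V=P_U\HH$ and $B=\sx A'(g)L^p:V\to Y^n$. Let $\Pi_\tau$ be the projection onto those $e_j$ with $j\le k$ and $\tau l_j^{p+q}\le1$. All of them lie in $V$. With $B^\dagger$ the Moore--Penrose inverse, define
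\[
\GN_\tau(g)=\Pi_\tau\big(g+L^pB^\dagger(\yy-\sx A(g))\big).
\]
The matrix $B^*B$ is an average of $n$ i.i.d.\ positive matrices. Each has norm at most $\kappa^2J^2U^{2p}$ and mean at least $\al^2I$. By Proposition~\ref{prop:tropp}, the event $G=\{B^*B\ge\frac{\al^2}2I\}$ has probability at least $1-CU^{2p}e^{-cU^{2q}}$, which tends to one.

We claim that if $\gamma\norm{g-\fp}_{-p/2}^2\le\Gamma\tau$ with $\Gamma\ge1$, then for all $s<q$
\begin{equation}\label{step}
\EE\big[1_G\norm{\GN_\tau(g)-\fp}_s^2\big]\le C\paren{\cE_s^2+\Gamma^2\omega_s(\tau)^2}.
\end{equation}
Let $r=A(\fp)-A(g)-A'(g)P_U(\fp-g)$. Lemma~\ref{lem:rem} and Assumption~\ref{ass:A}(iii) give
\[
\norm{r}_\nu\le\tfrac12\Gamma\tau+2\beta U^{-p-q}\le C\Gamma\tau.
\]
We have $\yy-\sx A(g)=BL^{-p}P_U(\fp-g)+\sx r+\varepsilon$. On $G$ we have $B^\dagger B=I$ and $\norm{B^\dagger}\le\sqrt2/\al$, so that
\[
\GN_\tau(g)-\fp=\Pi_\tau L^pB^\dagger\varepsilon+\Pi_\tau L^pB^\dagger\sx r-(I-\Pi_\tau)\fp.
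\]
We bound the three terms in $\HH_s$.

Given $\xx$ in $G$, each coordinate of $B^\dagger\varepsilon$ has second moment at most $2\Sigma^2/(\al^2n)$. By \eqref{E}, the first term contributes at most $C\cE_s^2$.

Every retained index satisfies $\tau l_j^{p+s}\le\omega_s(\tau)$, and $\EE\norm{\sx r}_n^2=\norm{r}_\nu^2$. So the second term contributes at most $C\Gamma^2\omega_s(\tau)^2$.

The third term has norm at most $l_j^{s-q}$, where $j$ is the first discarded index. Either $j=k+1$, and then $l_j^{s-q}\le\cE_s$. Or $\tau l_j^{p+q}>1$, and then $l_j^{s-q}\le\omega_s(\tau)$. This proves \eqref{step}.

\emph{Step 2: iteration.} Put
\[
\zeta=\frac{\bar q}{2p+\bar q},\qquad\xi=\frac{p+2q}{p+q}>1,\qquad\tau_*=m^{-1/2}+\gamma\cE_{-p/2}^2,\qquad\tau_i=\tau_*+m^{-\zeta\xi^i}.
\]
Let $N\ge0$ be the least integer with $\zeta\xi^N\ge\frac12$. Split the sample into $N+2$ parts of size $\lfloor m/(N+2)\rfloor$, and use a new part for each of the following steps.
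\begin{itemize}
\item $g_0$ is a measurable minimizer over $P_t\Omega$ as in Theorem~\ref{thm:tik}, with $t=m^{1/(4p+2\bar q)}$. This $t$ is admissible because $\cN(\mu)\le\kappa^2/\mu$.
\item For $0\le i<N$, $g_{i+1}$ is the point of $\Omega$ nearest to $\GN_{\tau_i}(g_i)$ in $\HH_{-p/2}$.
\item $\hat f=\GN_{\tau_N}(g_N)$.
\end{itemize}
We show by induction that $\gamma\norm{g_i-\fp}_{-p/2}^2=O_\PP(\tau_i)$, uniformly in $\rho$. For $i=0$ this follows from Theorem~\ref{thm:tik}, since $t^{-2\bar q}=m^{-\zeta}$.

Suppose that it holds for some $i<N$. Condition on $g_i$, and apply \eqref{step} with $s=-p/2$ and Markov's inequality. Projection onto the compact convex set $\Omega$ does not increase the distance to $\fp$. Also $\omega_{-p/2}(\tau)^2\le\tau^\xi$ by \eqref{omega}. Hence
\[
\gamma\norm{g_{i+1}-\fp}_{-p/2}^2=O_\PP\big(\gamma\cE_{-p/2}^2+\tau_i^\xi\big)=O_\PP(\tau_{i+1}),
\]
where the last step uses that $\tau_*$ is bounded.

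A final application of \eqref{step} gives $\norm{\hat f-\fp}_s=O_\PP(\cE_s+\omega_s(\tau_N))$. Since $\tau_N\le2\tau_*$, \eqref{omega} gives $\omega_s(\tau_N)\le C\cR_s$.
\end{proof}

\subsection{Lower bounds}
In this subsection $Y=\RR$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. Constants may depend on $\sigma>0$, and infima run over all estimators. The first bound is the standard hypercube argument.

\begin{proposition}\label{prop:lin}
Under Assumptions \ref{ass:K} and \ref{ass:A}, for every $s<q$ and every $m$,
\[
\inf_{\hat f}\sup_{\fp\in\Omega}\PP\brac{\norm{\hat f-\fp}_s\ge c\,\cE_s(m)}\ge\tfrac18.
\]
\end{proposition}

\begin{proof}
Let $\fp=c_1\sum_j\varsigma_ja_je_j$ with independent uniform signs $\varsigma_j$ and $c_1=\min\{1,\sigma/(4\beta)\}$. By \eqref{bilip}, changing one sign changes the law of the sample by at most $8\beta^2c_1^2/\sigma^2\le\frac12$ in Kullback--Leibler divergence, hence by at most $\frac12$ in total variation. So $\operatorname{sign}\hat f_j\ne\varsigma_j$ with probability at least $\frac14$.

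The variable $Z=\sum_jl_j^{2s}a_j^2\,1\{\operatorname{sign}\hat f_j\ne\varsigma_j\}$ thus satisfies $Z\le\cE_s^2$ and $\EE Z\ge\cE_s^2/4$. It follows that $\PP\{Z\ge\cE_s^2/8\}\ge\frac18$. Finally, $\norm{\hat f-\fp}_s^2\ge c_1^2Z$.
\end{proof}

For $g\in\Omega$, the linear operator $A'(g)$ satisfies Assumption~\ref{ass:A} with $\gamma=0$. By Theorem~\ref{thm:upper} and Proposition~\ref{prop:lin}, \emph{every such linearization has minimax rate $\cE_s(m)$}. We now show that the second term of \eqref{main} is also necessary.

\begin{theorem}\label{thm:lower}
Let $L$ have eigenvalues $l_j\ge1$ with $\sum_jl_j^{-2p}<\infty$, and let $0\le\gamma\le1/16$. Let $\nu$ be uniform on $X=\RR/\mathbb Z$ and let
\[
K(x,x')=2\sum_{j\ge1}l_j^{-2p}\cos2\pi j(x-x'),\qquad\text{so that}\quad\cN=2\cN_L.
\]
There is an injective operator $A$ satisfying Assumption~\ref{ass:A} with this $\gamma$ and $d=4$, $J=1+2^p$, $\al=7/8$, $\beta=9/8$, such that for every $s<q$ and all sufficiently large $m$,
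\[
\inf_{\hat f}\sup_{\fp\in\Omega}\PP\brac{\norm{\hat f-\fp}_s\ge c\,\cR_s(m)}\ge\tfrac18.
\]
The operator does not depend on $m$, $q$, $s$ or $\sigma$.
\end{theorem}

By \eqref{NL}, this kernel has the smallest effective dimension that is possible on the given scale, up to a constant. The idea of the construction is that each block of coefficients of $f$ can carry a codeword which the data do not reveal. The nonlinear part of $A$ reads the codeword and shifts one Fourier coefficient of the output. The shifts from all blocks add up, and they can cancel a change in one coefficient of $f$.

\begin{proof}
\emph{Step 1: the operator.} List the nonempty sets $\{j:2^r\le l_j<2^{r+1}\}$, $r\ge0$, in increasing order as $\cB_1,\cB_2,\dots$. Let $Q_i$ be the projection onto $\operatorname{span}\{e_j:j\in\cB_i\}$, and put
\[
j_i=\min\cB_i,\qquad\ell_i=l_{j_i},\qquad I_i=\cB_i\setminus\{j_i\},\qquad n_i=|I_i|.
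\]
Let $\varphi_j(x)=\sqrt2\cos2\pi jx$ and $\psi_j(x)=\sqrt2\sin2\pi jx$. The functions $l_j^{-p}\varphi_j$ and $l_j^{-p}\psi_j$ form an orthonormal basis of $\HH'$. Define a linear operator by
\[
A_0e_j=l_j^{-p}\varphi_j\quad(j\in I_i),\qquad\qquad A_0e_{j_i}=\ell_i^{-p}\psi_i.
\]
Then $\norm{A_0v}_\nu=\norm{v}_{-p}$. Since $i\le j_i$, we also have $\norm{A_0v}_{\HH'}\le\norm{v}_0$.

Let $\theta_i(f)=(l_j^{-p}f_j)_{j\in I_i}\in\RR^{n_i}$. Take the sets $W_{n,h}$ and the maps $F_n:\RR^n\to\RR^n$ from Lemmas~\ref{lem:code} and~\ref{lem:F}, with $F_n=0$ for $n<n_0$. We regard the values of $F_n$ as functions on $X$, by identifying the $h$-th unit vector with $\psi_h$. On $\da=\{\norm{f}_0\le2\}$ define
\begin{equation}\label{hard}
A(f)=A_0f+\gamma\Phi(f),\qquad\Phi(f)=\sum_i\ell_i^p\,F_{n_i}(\theta_i(f)).
\end{equation}

\emph{Step 2: Assumption~\ref{ass:A}.} We have $|\theta_i(f)|\le\norm{Q_if}_{-p}$ and $\ell_i^p|\theta_i(f)|\le\norm{Q_if}_0$. Since $n_i\le\max\cB_i$, the $\HH'$-norm on $\operatorname{span}\{\psi_1,\dots,\psi_{n_i}\}$ is at most $(2\ell_i)^p$ times the $\mathscr L^2$-norm.

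The maps $F_n$ and $F_n'$ vanish at zero, and $F_n'$ is $1$-Lipschitz. So the $i$-th term of $\Phi(f)$ has $\HH'$-norm at most $2^{p-1}\norm{Q_if}_0^2$, and its first-order Taylor remainder in a direction $v$ has $\HH'$-norm at most $2^{p-1}\norm{Q_iv}_0^2$. Thus $\Phi:\HH\to\HH'$ is well defined and Fr\'echet differentiable, with $\Phi'(0)=0$. The Cauchy--Schwarz inequality gives
\begin{align*}
\norm{(\Phi'(f)-\Phi'(g))v}_\nu&\le\sum_i\ell_i^p|\theta_i(f-g)|\,|\theta_i(v)|\le\norm{f-g}_0\norm{v}_{-p},\\
\norm{(\Phi'(f)-\Phi'(g))v}_{\HH'}&\le2^p\norm{f-g}_0\norm{v}_0.
\end{align*}
This proves (ii)--(iv), as $2\gamma\le\frac18$ and $\gamma d\le\frac14<\al^2/(2\beta)$. Injectivity follows from \eqref{bilip}.

The series in \eqref{hard} converges in $\mathscr L^2$ uniformly on $\da$, and each term depends on finitely many coordinates. Hence $\ip A$ maps weakly convergent sequences to convergent ones. Since $A$ has bounded range in $\HH'$ and $\ip$ is injective, $A$ is weakly sequentially continuous. This gives (i).

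\emph{Step 3: reduction to large blocks.} Let $\tau=\gamma\cE_{-p/2}^2$ and $\cI=\{i:\ell_i\le U,\ n_i\ge U^q\}$. The blocks with $\ell_i>U$ contribute at most $U^{-p-2q}$ to $\norm{a}_{-p/2}^2$. The other blocks outside $\cI$ contribute at most
\[
\frac{U^q+1}m\sum_{\ell_i\le U}(2\ell_i)^p\le\frac{CU^{p+q}}m.
\]
Together these contributions are at most $C_1m^{-1/2}$, for some $C_1\ge1$.

If $\tau\le2C_1m^{-1/2}$, then $\cR_s\le C\cE_s$ by \eqref{omega}, and Proposition~\ref{prop:lin} finishes the proof. So assume that $\tau>2C_1m^{-1/2}$. As $\gamma\le1$, we then have
\begin{equation}\label{large}
\gamma\sum_{i\in\cI}\norm{Q_ia}_{-p/2}^2\ge\tau/2.
\end{equation}
Let $\cB_h$ be the block containing the smallest index that attains the maximum in $\omega_s(\tau)$. For $l_j>U$ the minimum in that definition equals $l_j^{s-q}$, which is nonincreasing in $j$. Hence $h\le\log_2U+2$. For large $m$ it follows that $n_i\ge U^q\ge\max\{h,n_0\}$ for all $i\in\cI$.

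\emph{Step 4: two priors.} Let $c_1=\min\{\sigma/13,2^{-p-q-1}\}$. For $i\in\cI$ put $\varrho_i=\vartheta c_1\norm{Q_ia}_{-p}$, and let
\[
\Delta=\frac\gamma{800}\sum_{i\in\cI}\ell_i^p\varrho_i^2.
\]
Here $\vartheta$ is the largest number in $(0,1]$ for which $\Delta\le\frac12\ell_h^{-p-q}$. By \eqref{large}, $\Delta\ge c\min\{\tau,\ell_h^{-p-q}\}$. By the choice of $h$, this gives
\begin{equation}\label{sep}
\ell_h^{p+s}\Delta\ge c\,\omega_s(\tau).
\end{equation}
We define two random elements $f$ by setting $\theta_i(f)=\varrho_iw_i$ for $i\in\cI$, with independent $w_i$, as follows.
\begin{itemize}
\item Under $\pi_0$, $w_i$ is uniform on $W_{n_i,0}$, and $f_{j_h}=0$.
\item Under $\pi_1$, $w_i$ is uniform on $W_{n_i,h}$, and $f_{j_h}=-\ell_h^p\Delta$.
\end{itemize}
All other coordinates vanish. Both priors are supported in $\Omega$, because
\[
\norm{f}_q^2\le\sum_{i\in\cI}(2\ell_i)^{2(p+q)}\varrho_i^2+\ell_h^{2(p+q)}\Delta^2\le4^{p+q}c_1^2\norm{a}_q^2+\tfrac14\le\tfrac12.
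\]
By Lemma~\ref{lem:F}, $\Phi(f)=0$ under $\pi_0$. Under $\pi_1$ we have $\gamma\Phi(f)=\Delta\psi_h$, which cancels the term $A_0(f_{j_h}e_{j_h})=-\Delta\psi_h$. So under both priors
\[
A(f)=\sum_{i\in\cI}\sum_{j\in I_i}\theta_i(f)_j\,\varphi_j.
\]

\emph{Step 5: the data do not separate the priors.} Let $\theta=(\theta_i(f))_{i\in\cI}\in\RR^D$, where $D\le n(2U)\le CU^{2p}$. Then $\yy=\Xi\theta+\varepsilon$, where $\Xi$ is the $m\times D$ matrix with entries $\varphi_j(x_\iota)$. Its rows are independent, have second moment matrix $I$, and have squared Euclidean norm at most $2D$. By Proposition~\ref{prop:tropp}, the event $\Xi^\top\Xi\le2mI$ has probability at least $1-D(e/4)^{m/(2D)}$. This tends to one, because $m/D\ge cU^{2q}$.

Fix a design in this event. Then $\yy$ has the law of $\Xi Z+\varepsilon'$, where
\[
Z\sim N\paren{\theta,\tfrac{\sigma^2}{2m}I},\qquad\varepsilon'\sim N\paren{0,\sigma^2\big(I-\tfrac1{2m}\Xi\Xi^\top\big)}
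\]
are independent. It therefore suffices to compare the two laws of $Z$. Under each prior the blocks of $Z$ are independent, and
\[
\frac{2m\varrho_i^2}{\sigma^2}\le\frac{2c_1^2(n_i+1)}{\sigma^2}\le\frac{n_i}{40}.
\]
By Lemma~\ref{lem:code}, the total variation distance of the two laws of $Z$ is at most $\sum_{i\in\cI}1/n_i\le(\log_2U+1)U^{-q}$, which tends to zero.

For large $m$, the two laws of the sample are thus within total variation distance $\frac13$. Any estimator yields a test between $\pi_0$ and $\pi_1$, by rounding $\hat f_{j_h}$ to the nearer of the two values. Consequently
\begin{equation}\label{coef}
\inf_{\hat f}\sup_{\fp\in\Omega}\PP\brac{|\inner{\hat f-\fp,e_{j_h}}|\ge\tfrac12\ell_h^p\Delta}\ge\tfrac13.
\end{equation}
By \eqref{sep}, this event implies $\norm{\hat f-\fp}_s\ge c\,\omega_s(\tau)$. Together with Proposition~\ref{prop:lin}, this proves the theorem.
\end{proof}

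\subsection{Explicit rates}
Fix $0<\gamma\le1/16$; constants may now depend on it. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\cR_s$ is the minimax rate of the operator \eqref{hard}, and $\cE_s$ is that of its linearizations. It remains to compare these two sequences.

\begin{corollary}\label{cor:poly}
Let $0<b<1$.
\begin{enumerate}[(i)]
\item If $q\ge bp$, then $\cR_s\asymp\cE_s$ for all $s<q$, on every scale with $n(t)\le Ct^{2bp}$.
\item If $q<bp$ and $l_j\asymp j^{1/(2bp)}$, then for all $s<q$
\[
\cR_s(m)\asymp m^{-\frac{\min\{q-s,\;p+2q\}}{2(p+q+bp)}},
\]
and $\cR_s/\cE_s\to\infty$ exactly when $s<-p-q$. For the operator \eqref{hard}, the minimax rate for $\inner{\fp,e_1}$ is $m^{-(p+2q)/(2(p+q+bp))}$. Every linearization admits the rate $m^{-1/2}$ for this coefficient.
\item Under Assumptions \ref{ass:K}--\ref{ass:A} and polynomial decay, and for $0<q\le p+2$, the estimator \eqref{tikhonov} with $\la=m^{-(p+1)/(p+q+bp)}$ has the rate $m^{-q/(2(p+q+bp))}$ in $\HH$. If $l_j\asymp j^{1/(2bp)}$ and the noise is Gaussian, no estimator has a better rate.
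\end{enumerate}
\end{corollary}

\begin{proof}
Put $t=m^{1/(2(p+q+bp))}$. In case (i), splitting the sum at $l_j=t$ gives
\[
\cE_{-p/2}^2\le n(t)t^p/m+t^{-p-2q}\le Ct^{-p-2q}\le Cm^{-1/2},
\]
and \eqref{omega} applies.

If $l_j\asymp j^{1/(2bp)}$, then $k\asymp t^{2bp}$. By \eqref{E}, $\cE_s$ is of order $t^{s-q}$, $\sqrt{\log m/m}$ or $m^{-1/2}$, according as $s$ is greater than, equal to or less than $-p-bp$. In particular $\tau=\gamma\cE_{-p/2}^2\asymp t^{-p-2q}$. For $s>-p$, \eqref{omega} gives $\omega_s(\tau)\le Ct^{s-q}$. For $s\le-p$, the maximum in $\omega_s(\tau)$ is attained at $j=1$, so $\omega_s(\tau)\asymp\tau$. This gives the formula in (ii) and the comparison with $\cE_s$.

Now take $s<-p-bp$. Theorem~\ref{thm:upper} gives both upper bounds for the first coefficient. Since $q<bp$, we have $\tau\sqrt m\to\infty$, so \eqref{coef} applies with $h=j_h=1$ and gives the lower bound.

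Part (iii) follows from Theorem~\ref{thm:tik} with this $t$, and from Proposition~\ref{prop:lin}.
\end{proof}

On the regular scale above, nonlinearity is visible only in weak norms. On other scales with the same bound on the effective dimension, it changes the rate in $\HH$ itself.

\begin{corollary}\label{cor:gap}
Let $0<b<1$ and
\[
\chi=\frac{\max\{bp-(1+b)q,\,0\}}{2\big((2+3b)p+(1+b)q\big)}.
\]
On every scale with $n(t)\le Ct^{2bp}$ we have $\cR_0(m)\le Cm^\chi\cE_0(m)$. If $q<bp/(1+b)$, there is such a scale with $\cR_0(m)\ge c\,m^\chi\cE_0(m)$ for infinitely many $m$.
\end{corollary}

\begin{proof}
Let $\tau=\cE_{-p/2}^2\le1$ and $z=\tau\sqrt m$. Put $\vartheta_*=b/(1+2b)$ and $\vartheta=\min\{q/(p+q),\vartheta_*\}$. A direct computation gives $2\chi(2-\vartheta-\vartheta_*)=\vartheta_*-\vartheta$.

If $z\le m^\chi$, then $\omega_0(\tau)\le m^\chi\cE_0$ by \eqref{omega}. Suppose that $z>m^\chi$. For every $t>0$ we have $\tau\le Ct^{p(1+2b)}/m+t^{-p}\cE_0^2$. Choosing $t^{2p(1+b)}=m\cE_0^2$ and solving for $\cE_0$ gives
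\[
\cE_0\ge c\,z^{1-\vartheta_*}m^{-\vartheta_*/2}.
\]
By \eqref{omega}, $\omega_0(\tau)\le\tau^\vartheta=z^\vartheta m^{-\vartheta/2}$. Since $\vartheta+\vartheta_*<1$, we conclude that
\[
\omega_0(\tau)/\cE_0\le Cz^{-(1-\vartheta-\vartheta_*)}m^{(\vartheta_*-\vartheta)/2}\le Cm^\chi.
\]

For the example, define
\[
\Lambda_1=2,\qquad m_r=\big\lceil\Lambda_r^{(2+3b)p+(1+b)q}\big\rceil,\qquad\Lambda_{r+1}=m_r^{1/q}.
\]
For each $r$, let $L$ have the eigenvalue $\Lambda_r$ with multiplicity $\lceil\Lambda_r^{2bp}\rceil$, and the simple eigenvalue $\Lambda_r^{1+b}<\Lambda_{r+1}$. The $\Lambda_r$ grow faster than geometrically, so $n(t)\le Ct^{2bp}$.

Take $m=m_r$ and $\Lambda=\Lambda_r$ with $r$ large. Because $(1+b)q<bp$,
\[
\sum_{l_j\le\Lambda^{1+b}}l_j^{2(p+q)}\le C\Lambda^{2(1+b)(p+q)}=o(m).
\]
On the other hand, $\Lambda_{r+1}^{2(p+q)}>m$. Hence $l_k=\Lambda^{1+b}$ and $l_{k+1}=\Lambda_{r+1}$, and \eqref{E} gives
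\[
\cE_0\le\frac{C\Lambda^{p(1+b)}}{\sqrt m},\qquad\cE_{-p/2}^2\ge\frac{\Lambda^{p(1+2b)}}m\ge\tfrac12\Lambda^{-(1+b)(p+q)}.
\]
Using the eigenvalue $\Lambda^{1+b}$ in the definition of $\omega_0$, we get $\cR_0\ge\frac\gamma2\Lambda^{-(1+b)q}$. Therefore $\cR_0/\cE_0\ge c\sqrt m\,\Lambda^{-(1+b)(p+q)}\ge c\,m^\chi$.
\end{proof}

The loss occurs within the range $1\le q\le p+2$ of \cite{Rastogi20}. For instance, $p=4$, $q=1$ and $b=\frac12$ give $\chi=\frac1{62}$.

\section{Discussion}\label{sec:discussion}
Under Assumption~\ref{ass:A}, an unfavorable nonlinearity has the same effect as an adversarial data error of size $\gamma\cE_{-p/2}^2$, although the operator is known exactly. Consequently, no argument that uses only these hypotheses can reduce the nonlinear problem to its linearization, in weak norms when $q<bp$, or in $\HH$ when $q<bp/(1+b)$.

Logarithmic growth of the effective dimension, also considered in \cite{Rastogi20}, implies polynomial decay for every $b>0$. Corollary~\ref{cor:poly}(i) then shows that nonlinearity is free for all $q>0$. For example, if $l_j=2^j$, then \eqref{E} gives the minimax rate $m^{-q/(2(p+q))}$ in $\HH$. This removes the factor $(\log m)^{q/(2(p+q))}$ from the bound of \cite{Rastogi20} on that scale.

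The results have the following limits. The second term of \eqref{main} is a worst case over operators, and a particular operator may be easier. The operator \eqref{hard} is obtained by a probabilistic construction, and it has a Lipschitz derivative but no higher smoothness. The estimator of Theorem~\ref{thm:upper} uses $q$ and $\gamma$, and we have not tracked the dependence of its constant on $\eta$. We do not claim that the uncorrected estimator \eqref{tikhonov} attains $\cR_s$ on every scale.

\appendix
\section{Probabilistic estimates and auxiliary results}

We use two known concentration results. The first is \cite[Proposition A.1]{Rastogi20}, which follows \cite{CD}, combined with a union bound.

\begin{proposition}\label{prop:CD}
Under Assumptions \ref{ass:K} and \ref{ass:noise}, for $\mu>0$ and $0<\eta<1$, both of the following hold with probability at least $1-\eta$:
\begin{align*}
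\norm{(\tp+\mu I)^{-1/2}\sx^*\varepsilon}_{\HH'}&\le2\Big(\frac{\kappa M}{m\sqrt\mu}+\sqrt{\frac{\Sigma^2\cN(\mu)}m}\Big)\log\frac4\eta,\\
\norm{(\tp+\mu I)^{-1/2}(\tx-\tp)}_{\HH'\to\HH'}&\le2\Big(\frac{\kappa^2}{m\sqrt\mu}+\sqrt{\frac{\kappa^2\cN(\mu)}m}\Big)\log\frac4\eta.
\end{align*}
\end{proposition}

The second is the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}. Its use for least squares with random design follows \cite{CDL}.

\begin{proposition}\label{prop:tropp}
Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\EE S$. Then
\[
\PP\{\la_{\min}(S)\le\mu_-/2\}\le De^{-\mu_-/(8R)},\qquad\PP\{\la_{\max}(S)\ge2\mu_+\}\le D(e/4)^{\mu_+/R}.
\]
\end{proposition}

The next lemma exploits the symmetry of second derivatives.

\begin{lemma}\label{lem:rem}
Under Assumptions \ref{ass:K} and \ref{ass:A}, for all $f,g\in\Omega$,
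\[
\norm{A(f)-A(g)-A'(g)(f-g)}_\nu\le\frac\gamma2\norm{f-g}_{-p/2}^2.
\]
\end{lemma}

\begin{proof}
Let $V=P_t\HH$, and let $O$ be the interior of $\Omega\cap V$ in $V$. For a unit vector $w\in\mathscr L^2(X,\nu;Y)$, consider $\phi(f)=\inner{w,\ip A(f)}$ on $O$. Assumption~\ref{ass:A}(iv) gives
\[
\norm{L^p(\nabla\phi(f)-\nabla\phi(g))}_0\le\gamma\norm{f-g}_0.
\]
A mollification of $\phi$ satisfies the same inequality on a slightly smaller convex set. Its Hessian $H$ therefore satisfies $\norm{L^pH}\le\gamma$ at every point.

The matrix $L^{p/2}HL^{p/2}$ is symmetric and similar to $L^pH$. Its norm equals its spectral radius, which is at most $\gamma$. So $|\inner{Hv,v}|\le\gamma\norm{v}_{-p/2}^2$ for $v\in V$. Apply Taylor's formula, remove the mollification and take the supremum over $w$. This proves the claim for $f,g\in O$.

For general $f,g\in\Omega$, apply it to $(1-1/t)P_tf$ and $(1-1/t)P_tg$ and let $t\to\infty$. The passage to the limit is justified because $\ip A$ and $\ip A'$ are continuous on $\Omega$ in the norm of $\HH$.
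\end{proof}

The last two lemmas provide the codes and the map that reads them. The first is a standard random coding argument. We include the proof because we need it for all small amplitudes at once.

\begin{lemma}\label{lem:code}
There is $n_0$ such that for every $n\ge n_0$ there are disjoint nonempty finite sets $W_{n,0},\dots,W_{n,n}$ of unit vectors in $\RR^n$ with the following properties.
\begin{enumerate}[(i)]
\item Any two distinct vectors in their union have inner product at most $\frac12$.
\item For $0\le\varrho\le\sqrt{n/40}$, let $\mathsf P_h$ be the mixture of the laws $N(\varrho w,I)$, with $w$ uniform on $W_{n,h}$. Then the total variation distance between $\mathsf P_h$ and $\mathsf P_0$ is at most $1/n$ for all $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let each set consist of $R=\lceil e^{n/20}\rceil$ independent uniform draws from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the probability that two of the draws have inner product above $\frac12$ is at most $(n+1)^2R^2e^{-n/8}$, which tends to zero.

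Take $\varrho^2=n/40$. The density of $N(\varrho w,I)$ with respect to $\mathsf G=N(0,I)$ has squared $L^2(\mathsf G)$-norm $e^{\varrho^2}$. The density $Z_h$ of $\mathsf P_h$ is an average of $R$ independent copies of this random density. Hence
\[
\EE\norm{Z_h-Z_0}_{L^2(\mathsf G)}^2\le2e^{\varrho^2}/R\le2e^{-n/40}.
\]
By Markov's inequality and a union bound, (ii) fails for this $\varrho$ with probability at most $2n^3e^{-n/40}$. So for large $n$ some choice satisfies both (i) and (ii) at this amplitude.

For $0\le\vartheta<1$, the random map $z\mapsto\vartheta z+\sqrt{1-\vartheta^2}\,z'$, with $z'\sim\mathsf G$, sends $N(\varrho w,I)$ to $N(\vartheta\varrho w,I)$. It does not increase total variation distances, so (ii) holds for all smaller amplitudes.
\end{proof}

\begin{lemma}\label{lem:F}
Let $n\ge n_0$, let $\mathbf u_1,\dots,\mathbf u_n$ be the standard unit vectors of $\RR^n$, and define
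\[
F_n(x)=\frac18\sum_{h=1}^n\sum_{w\in W_{n,h}}\paren{\inner{x,w}-\tfrac9{10}|x|}_+^2\,\mathbf u_h.
\]
Then $F_n$ is continuously differentiable, $F_n(0)=0$, $F_n'(0)=0$, and $F_n'$ is $1$-Lipschitz in the operator norm. For $\varrho\ge0$, we have $F_n(\varrho w)=0$ if $w\in W_{n,0}$, and $F_n(\varrho w)=\frac{\varrho^2}{800}\mathbf u_h$ if $w\in W_{n,h}$ with $h\ge1$.
\end{lemma}

\begin{proof}
Let $g_w(x)=\inner{x,w}-\frac9{10}|x|$. The open convex cones $\{g_w>0\}$ are disjoint. Indeed, a common point of two of them would force $|w+w'|>1.8$, whereas $|w+w'|\le\sqrt3$ by Lemma~\ref{lem:code}(i). The same property of the codes gives the stated values.

The gradient of $(g_w)_+^2$ is continuous and vanishes outside the cone. Inside the cone we have $g_w\le|x|/10$, $|\nabla g_w|\le1.9$ and $\norm{\nabla^2g_w}\le0.9/|x|$. So the Hessian of $g_w^2$ has norm at most $2(1.9)^2+0.18<8$ there. Every line segment splits into finitely many pieces, on each of which at most one summand of $F_n$ is nonzero. Integrating along these pieces gives the Lipschitz bound.
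\end{proof}

\end{document}
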